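# Sublinear-Depth Tree Policies for Brownian Stopping Problems with Frequent Exercise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tree policy decides when to stop a stochastic system by comparing the date and individual state variables with thresholds. The general guarantee of Ciocan and Mišić requires a depth at least linear in the dimension $n$, and their bound increases with the number of exercise dates $T$. We show that more dates can instead reduce the depth. Suppose that the state is an $n$-dimensional Brownian motion with independent coordinates, and that the reward process is $\tfrac12$-Hölder in time in $L^4$, with constant one. We prove that, for $T\ge T_0(\epsilon)$, some $\epsilon$-optimal tree has depth $O_\epsilon(n/\min\{n,\log T\}^{c(\epsilon)})$, where $c(\epsilon)>0$. The depth is therefore $o(n)$ whenever $n,T\to\infty$, and it is $O_\epsilon(n^{1-c(\epsilon)})$ when there are exponentially many dates. The main step is a theorem on the Boolean cube: functions that are close to polynomials of bounded degree are approximated by DNF formulas of polynomially sublinear width. For rewards that depend on a fixed number of baskets, at small fixed accuracy, we show that the worst-case depth falls from $\Theta(n)$ for fixed large $T$ to $\Theta(\sqrt n)$ for $T\ge e^{\sqrt n}$.

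## 1. Introduction

The holder of an option on many assets must decide at each date whether to exercise it. Ciocan and Mišić (2018) proposed making this decision with a binary tree, whose depth bounds the number of comparisons behind any decision. They proved that an $\epsilon$-optimal tree of depth
$$T+n\lceil \log_2(2TL\lambda\sqrt n/\epsilon)\rceil$$
exists for Markov processes on $[0,1]^n$ with transition densities bounded by $\lambda$ and with $L$-Lipschitz rewards and continuation values. They asked whether these or other assumptions permit shallower trees.

Linear dependence on $n$ appears unavoidable. Suppose that exercise is optimal when the average of $n$ independent assets exceeds its mean. A tree that inspects $o(n)$ assets learns almost nothing about this event, so it cannot approximate the exercise region.

However, a good stopping policy need not approximate the exercise region at any date. It is enough to stop soon after the state enters that region. A shallow tree can look for a different piece of evidence at each date, and stop when it finds one. The question is then whether most states in the exercise region have a short certificate of membership. We show that they do, with no convexity, monotonicity or sparsity assumption.

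Our contributions are the following.

1. **Sublinear depth.** For independent Brownian coordinates, rewards that are regular in time, and sufficiently large $T$, we construct $\epsilon$-optimal trees of depth $O_\epsilon(n/\min\{n,\log T\}^{c(\epsilon)})$. If the stopping region may be a union of overlapping boxes, then $O_\epsilon(n^{1-c(\epsilon)})$ variables per box suffice even when $T$ does not grow with $n$.

2. **Short certificates for polynomials.** The value of any normalized polynomial of bounded degree on $\{\pm1\}^N$ can be certified, approximately and on most inputs, by reading $O(N^{1-c})$ bits. In particular, polynomial threshold functions of fixed degree have DNF approximators of subexponential size at every fixed error.

3. **Sharp bounds for baskets.** For rewards that depend on a fixed number of baskets, we improve the depth to $O(n/\min\{\sqrt n,\log T\})$. For an explicit reward, this order is exact among monotone trees for all large $T$. It is exact among all trees once $T\ge e^{\sqrt n}$.

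These are existence results, and the exponent $c(\epsilon)$ that we obtain is very small.

Section 2 reviews earlier work. Section 3 gives the model and the main theorem. Section 4 describes the construction, Section 5 treats baskets, and Section 6 concludes. All proofs are in the electronic companion that follows the references.

## 2. Literature review

Our results draw on three lines of research.

**Representations of stopping policies.** The depth bound above is the closest earlier result. Its assumptions differ from ours, and neither set implies the other. Assing and Zhi (2022) develop another tree-based method. Gonon (2022) proves that neural networks of polynomial size approximate value functions in a broad class of stopping problems. A network can combine all coordinates in one operation, so that result does not yield shallow trees.

**Approximation by DNF formulas.** A DNF formula is a disjunction of conjunctions, and its width is the length of its longest conjunction. O'Donnell and Wimmer (2007) showed that majority on $N$ bits is approximated by a DNF of size $2^{O(\sqrt N)}$, and that this is optimal. Their random construction is our starting point, and our upper bound for baskets adapts it.

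For arbitrary Boolean functions, Blais and Tan (2013) obtain width $c_\epsilon N$ with $c_\epsilon<1$. For monotone functions, Blais et al. (2014) obtain size $2^{N-\Omega_\epsilon(\sqrt N)}$. Liu and Meng (2026) obtain bounded width for increasing functions of bounded total influence, a class that excludes majority. To our knowledge, width $N^{1-\Omega(1)}$ was not known for polynomial threshold functions of every fixed degree.

**Low-degree polynomials.** We separate a polynomial into products of lower-degree polynomials and a remainder whose tensor flattenings have small operator norm. This idea is taken from De and Servedio (2014). Turning a ratio of small acceptance probabilities into a certificate is in the spirit of Goldwasser and Sipser (1986). We also use color coding (Alon et al. 1995) and the fourth-moment case of the noncommutative Khintchine inequality (Lust-Piquard 1986).

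The new ingredient is a sparse random test whose acceptance probability, on a typical *fixed* input, is exponential in the value of the polynomial. Our lower bounds adapt arguments of O'Donnell and Servedio (2007), Boppana (1997) and Kane (2014).

## 3. Problem definition

### 3.1. Optimal stopping model

Let $W$ be a standard Brownian motion in $\mathbb R^n$. The state at date $t\in[T]=\{1,\dots,T\}$ is $\mathbf x(t)=W(t/T)$. Stopping at date $t$ earns $R_t=g(t,\mathbf x(t))\in L^4$, where $g$ is Borel and includes any discounting. The system is stopped at date $T$ at the latest, which is no restriction for nonnegative rewards. We write $J^*=\sup_\tau\mathbb E R_\tau$, where the supremum is over all stopping times.

**Assumption 1.** *For all $s,t\in[T]$, $\ \|R_t-R_s\|_4\le(|t-s|/T)^{1/2}$.*

After rescaling by a factor that does not depend on $n$ or $T$, the assumption holds for:

- discounted Lipschitz payoffs of a basket $\langle a,W\rangle$ with $|a|=1$;
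- Itô reward processes whose drift and volatility are bounded in $L^4$;
- the rewards $\sqrt u\,f(W(u)/\sqrt u)$, $u=t/T$, for any $f$ that is $1$-Lipschitz in the Euclidean norm and has Gaussian mean zero.

### 3.2. Tree policies

A *tree policy* $\pi$ is a binary tree with splits of the form $t\le\theta$ or $x_i\le\theta$, and with leaves labelled **stop** or **go**. It is applied to $(t,\mathbf x(t))$ and has no memory. We write $J^\pi$ for its expected reward. Splits on time count toward the depth.

At a given date, a threshold on a geometric Brownian price is a threshold on its driving Brownian motion. Our constructions therefore also apply to independent Black–Scholes assets.

### 3.3. Approximate optimality at sublinear depth

**Theorem 1.** *For every $\epsilon\in(0,1)$ there are $c>0$, $C$ and $T_0$, depending only on $\epsilon$, such that the following holds for all $n\ge1$, all $T\ge T_0$ and all rewards satisfying Assumption 1.*

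*(a) There is a tree policy $\pi$ with $J^*-J^\pi\le\epsilon$ and depth at most*
$$\frac{C\,n}{\min\{n,\log T\}^{c}}.$$

*(b) There is an $\epsilon$-optimal policy that can stop at no more than $C$ dates. At each of them, its stopping region is a union of at most $\exp(Cn^{1-c})$ boxes, each constraining at most $Cn^{1-c}$ coordinates.*

By part (a), $2^{o(n)}$ leaves suffice whenever $T\to\infty$ with $n$, however slowly. This condition is necessary: Theorem 4 shows that $2^{\Omega(n)}$ leaves can be required when $T\ge2$ stays bounded.

## 4. Construction of the policy

### 4.1. Certificates for polynomials

Give $\{\pm1\}^N$ the uniform measure. A *$(k,w,B)$-test* is a subset of the cube that depends on at most $w$ coordinates and is an intersection of at most $B$ sets $\{r\ge0\}$, where each $r$ is a polynomial of degree at most $k$.

A *$(k,w,B)$-scheme* is a family of at most $e^B$ such tests, each with a real label. The scheme has *accuracy $\delta$ for a function $q$* if, for all $z$ outside a set of measure $\delta$:

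- some test contains $z$; and
- every test containing $z$ has a label within $\delta$ of $q(z)$.

**Theorem 2.** *For every $k$ there is an $a_k\ge1$ with the following property. Let $q$ be a polynomial of degree at most $k$ on $\{\pm1\}^N$ with $\|q\|_2\le1$, and let $b\ge2$ be an integer. Then $q$ has a $(k,\ N/b+b^{a_k},\ b^{a_k})$-scheme of accuracy $1/b$.*

The bound on the number of tests does not depend on $N$. This is why a slowly growing number of dates already helps.

**Corollary 1.** *For every $k$ there are $c_k>0$ and $C_k$ with the following property. Let $f:\{\pm1\}^N\to\{0,1\}$ have Fourier weight at most $\delta$ above degree $k$. Then some DNF of width at most $C_kN^{1-c_k}$ and size at most $\exp(C_kN^{1-c_k})$ agrees with $f$ outside a set of measure $9\delta+C_kN^{-c_k}$.*

The corollary applies, at any fixed error, to every uniformly noise-stable family of functions. This includes polynomial threshold functions of fixed degree (Harsha et al. 2009).

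### 4.2. Finding a test

Keep each coordinate of $z$ with probability $1/b$, multiply the kept coordinates by $b$, and set the others to zero. Evaluating $q$ at the resulting point gives an unbiased but very noisy estimate of $q(z)$. Our test accepts when this estimate is exceptionally large.

Suppose that the noise has a Gaussian tail whose variance hardly depends on $z$. Then the acceptance probability is tiny, but it is proportional to $e^{\theta q(z)}$ for a large $\theta$. Among a suitable number of independent copies, some copy accepts essentially when $q(z)$ exceeds a chosen threshold.

We prove this tail behavior when the coefficient tensor of $q$ has no large singular value. Each large singular value contributes a product of two lower-degree polynomials, which we certify by induction.

### 4.3. From certificates to a tree

Assumption 1 allows us to restrict attention to $O_\epsilon(1)$ dates. It also forces the gain from stopping at each of them to be close to a polynomial of bounded degree. We round each coordinate to $O_\epsilon(1)$ bits and apply Theorem 2.

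Starting at each of these dates, the policy runs through the tests with positive labels, one test per date. The state moves little during this scan. The tree first identifies the date and then evaluates a single test.

## 5. Application to basket options

**Theorem 3.** *Suppose that Assumption 1 holds and that $g(t,\mathbf x)$ depends on $\mathbf x$ only through $r$ fixed linear forms. For $\epsilon\in(0,1)$ and $T\ge T_0(\epsilon,r)$, there is an $\epsilon$-optimal tree policy of depth at most $C(\epsilon,r)\,n/\min\{\sqrt n,\log T\}$.*

For the lower bounds, consider a basket position that shrinks over time:
$$R_t=\tfrac13(1-t/T)\beta_t,\qquad \beta_t=n^{-1/2}\sum_{i=1}^n x_i(t).\tag{1}$$
This reward satisfies Assumption 1. Call a policy *monotone* if its stopping region at each date is an increasing subset of $\mathbb R^n$.

**Theorem 4.** *There is an absolute $c>0$ such that, for $T\ge2$, every $0.01$-optimal tree policy for (1) has:*

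*(a) at least $e^{cn/T}$ leaves;*

*(b) depth at least $c\sqrt n$;*

*(c) depth at least $cn/\log T$, if it is monotone.*

*Conversely, for all $T$ above an absolute constant, (1) has a monotone $0.01$-optimal tree policy of depth $O(n/\min\{\sqrt n,\log T\})$.*

For this problem, the least depth is therefore $\Theta(n)$ for fixed large $T$, and $\Theta(\sqrt n)$ for $T\ge e^{\sqrt n}$. Among monotone trees, it is $\Theta(n/\min\{\sqrt n,\log T\})$ for all large $T$.

## 6. Conclusion

A tree policy can be much shallower than a tree that classifies the optimal decision, because it can spread its search for evidence over many dates.

Three questions remain open. With very frequent exercise, the worst-case depth lies between $\sqrt n$ and $n^{1-c(\epsilon)}$, and we do not know its exponent. We do not know whether Theorem 4(c) holds without monotonicity. Finally, our proof uses the independence of the coordinates and does not cover general correlations.

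## References

Alon N, Yuster R, Zwick U (1995) Color-coding. *J. ACM* 42(4).

Assing S, Zhi X (2022) Optimal stopping with trees: The details. arXiv:2210.04645.

Blais E, Håstad J, Servedio RA, Tan LY (2014) On DNF approximators for monotone Boolean functions. *ICALP*.

Blais E, Tan LY (2013) Approximating Boolean functions with depth-2 circuits. ECCC TR13-051.

Boppana RB (1997) The average sensitivity of bounded-depth circuits. *Inform. Process. Lett.* 63(5).

Ciocan DF, Mišić VV (2018) Interpretable optimal stopping. arXiv:1812.07211.

De A, Servedio RA (2014) Efficient deterministic approximate counting for low-degree polynomial threshold functions. *STOC*.

Goldwasser S, Sipser M (1986) Private coins versus public coins in interactive proof systems. *STOC*.

Gonon L (2022) Deep neural network expressivity for optimal stopping problems. arXiv:2210.10443.

Harsha P, Klivans A, Meka R (2009) Bounding the sensitivity of polynomial threshold functions. arXiv:0909.5175.

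Kane DM (2014) The average sensitivity of an intersection of half spaces. *STOC*.

Liu C, Meng B (2026) Bounded relative boundary implies narrow DNF approximation. arXiv:2609.00240.

Lust-Piquard F (1986) Inégalités de Khintchine dans $C_p$ $(1<p<\infty)$. *C. R. Acad. Sci. Paris* 303.

O'Donnell R (2014) *Analysis of Boolean Functions* (Cambridge University Press).

O'Donnell R, Servedio RA (2007) Learning monotone decision trees in polynomial time. *SIAM J. Comput.* 37(3).

O'Donnell R, Wimmer K (2007) Approximation by DNF: Examples and counterexamples. *ICALP*.

---

# Electronic companion

Besides classical inequalities, we use two published results.

**(H)** (O'Donnell 2014, Theorem 10.21.) Consider i.i.d. variables on a finite space whose atoms have probability at least $\lambda$. If $F$ is a sum of functions that each depend on at most $D$ of the variables, then $\|F\|_p\le(p/\lambda)^{D/2}\|F\|_2$ for $p\ge2$.

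**(N)** (Harsha et al. 2009, Theorem 1.3.) Let $f$ be the sign of a polynomial of degree at most $k$ on the cube. If each bit of a uniform input is flipped independently with probability $\delta$, then $f$ changes with probability $\mathrm{NS}_\delta(f)\le C_k\delta^{1/(4k+6)}$.

## EC.1. Proofs and lemmas for Section 4.1

Fix $k$. We write $\mathrm{poly}(b)$ for a quantity bounded by $b^a$, where $a$ depends only on $k$.

Schemes can be *combined*. Suppose that $q_1,\dots,q_r$ have $(k,w_i,B_i)$-schemes of accuracies $\delta_i$. Intersect one test from each scheme in all possible ways. This gives at most $e^{\sum B_i}$ tests with parameters $(k,\sum w_i,\sum B_i)$. Outside a set of measure $\sum\delta_i$, some intersection contains $z$, and the labels of every such intersection satisfy $|v_i-q_i(z)|\le\delta_i$. We may label the intersection by any function of $(v_1,\dots,v_r)$.

### EC.1.1. From random tests to schemes

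Let $b\ge6$ be an integer and $\mathcal V=b^{-1}\mathbb Z\cap[-b-1,b+1]$, so that $|\mathcal V|\le3b^2$. Call a random test $\mathcal T$ *$(b,B)$-steep for $q$* if there are numbers $f(v)\in[e^{-B},1]$, $v\in\mathcal V$, with the following property. For every $z$ outside a set of measure $2/b^2$, we have $|q(z)|\le b$ and, for all $v\in\mathcal V$,
$$\Pr(z\in\mathcal T)\ge b^5f(v)\ \text{ if } q(z)\ge v+\tfrac1b,\qquad \Pr(z\in\mathcal T)\le b^{-5}f(v)\ \text{ if } q(z)\le v-\tfrac1b .$$

**Lemma EC.1.** *If $q$ and $-q$ have $(b,B)$-steep random $(k,w,1)$-tests, then $q$ has a $(k,2w,2B+2b)$-scheme of accuracy $5/b$.*

*Proof.* For each $v$, draw $\lceil1/f(v)\rceil$ independent copies of the test for $q$, and label them $v$. This gives at most $6b^2e^B\le e^{B+b}$ tests.

Fix a nonexceptional $z$. If $q(z)\ge v+1/b$, all copies labelled $v$ miss $z$ with probability at most $e^{-b^5}$. If $q(z)\le v-1/b$, one of them contains $z$ with probability at most $2b^{-5}$. Summed over $v$, these probabilities are at most $b^{-2}$. Hence some realization has the following property outside a set of measure $3/b^2$:
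$$\begin{gathered}\text{every test containing $z$ has label } v<q(z)+1/b,\\ \text{and some test containing $z$ has label } v\ge q(z)-2/b.\end{gathered}\tag{2}$$

Do the same for $-q$ and negate the labels. In this second family, every test containing $z$ has label $v'>q(z)-1/b$, and some such test has $v'\le q(z)+2/b$.

Intersect all pairs with $v'-v\le4/b$, and give each intersection the label $v$. Outside a set of measure $6/b^2$, some intersection contains $z$, and each one that does satisfies $q(z)-5/b<v<q(z)+1/b$. ∎

### EC.1.2. Flat forms

Let $I_1,\dots,I_d$ be disjoint subsets of $[N]$, where $1\le d\le k$. Write $z^j$ for the restriction of $z$ to $I_j$. A tensor $A\in\mathbb R^{I_1\times\dots\times I_d}$ defines the *form of order $d$*
$$q_A(z)=\langle A,z^1\otimes\dots\otimes z^d\rangle.$$
Its $L^2$ norm is the Euclidean norm $|A|$.

A *flattening* of $A$ is a matrix obtained by dividing its modes into two nonempty groups. For $\eta\le1$ and $d\ge2$, call $A$ *$\eta$-flat* if $|A|\le1$ and every flattening has operator norm at most $\eta$. For $d=1$, require $|A|\le1$ and $|A|_\infty\le\eta$. In both cases, every slice obtained by fixing one index has norm at most $\eta$.

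Let $\xi_i$ be independent Bernoulli$(1/b)$ variables, independent of $z$, and put $y_i=b\xi_iz_i$. Let $u_j\in\mathbb R^{I_j}$ be the contraction of $A$ with $y^1,\dots,y^{j-1},z^{j+1},\dots,z^d$. Then
$$q_A(y)-q_A(z)=\sum_{j=1}^d\langle u_j,y^j-z^j\rangle,\qquad \mathbb E|u_j|^2=b^{j-1}|A|^2.\tag{3}$$

**Lemma EC.2.** *There is an absolute $C$ such that, if $A$ is $\eta$-flat and $p\ge4$, then under the joint law of $(z,\xi)$,*
$$\big\||u_j|^2-\mathbb E|u_j|^2\big\|_p+\big\||u_j|_\infty\big\|_p\le(pb)^{Ck}\eta^{1/2}.$$

*Proof.* For $d=1$ we have $u_1=A$, so assume $d\ge2$. For a matrix $X$, put $\nu(X)=\operatorname{tr}[(XX^\top)^2]$.

Let $X=\sum_i s_iX_i$, where the $s_i$ are independent, symmetric and bounded by $b$. Only paired indices contribute to $\mathbb E\nu(X)$. The crossing pairing satisfies $|\operatorname{tr}(X_iX_l^\top X_iX_l^\top)|\le|X_iX_l^\top|^2$. Therefore
$$\mathbb E\nu(X)\le b^4\Big(\operatorname{tr}\big[(\textstyle\sum_iX_iX_i^\top)^2\big]+2\operatorname{tr}\big[(\sum_iX_i^\top X_i)^2\big]\Big).\tag{4}$$
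The two traces are the values of $\nu$ on the matrices obtained by stacking the $X_i$ horizontally and vertically.

Every flattening of $A$ has $\nu\le\eta^2$. Contract one mode at a time and apply (4). After $m$ contractions, every flattening of the remaining tensor has $\mathbb E\nu\le(3b^4)^m\eta^2$.

For $l\ne j$, write $u_j=Xs$, where $s$ is the vector used in mode $l$ and $X$ is the contraction in all modes other than $j$ and $l$. Expanding the quadratic form gives $\operatorname{Var}(|Xs|^2\mid X)\le2b^4\nu(X)$. The Efron–Stein inequality over the blocks then gives
$$\operatorname{Var}|u_j|^2\le2kb^4(3b^4)^k\eta^2.$$
Apply (H) to the variables $(z_i,\xi_i)$, with $D=2k$ and $\lambda=1/(2b)$. This bounds the first term.

Let $\tau_i$ be the norm of the $i$th slice in mode $j$. Then $\tau_i\le\eta$, $\sum_i\tau_i^2\le1$ and $\|u_{j,i}\|_2\le b^{k/2}\tau_i$. By (H),
$$\mathbb E|u_j|_\infty^p\le\sum_i(2pb^2)^{kp/2}\tau_i^p\le(2pb^2)^{kp/2}\eta^{p-2}.$$
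This bounds the second term. ∎

**Lemma EC.3.** *For each integer $b\ge2$ there is an $\eta>0$ with $1/\eta\le\mathrm{poly}(b)$ such that every $\eta$-flat form has a $(k,\ N/b+\mathrm{poly}(b),\ \mathrm{poly}(b))$-scheme of accuracy $1/b$.*

*Proof.* First let $b$ be sufficiently large in terms of $k$. Write $q=q_A$ and set
$$\theta=b^2,\qquad H=b^{k+5},\qquad\gamma=b^{-k-9},\qquad\Lambda_0=\tfrac12\theta^2(b^d-1)|A|^2\le\frac{H}{2b}.$$

*The test.* Draw $\xi$ and an independent $U$, uniform on $(0,1)$. If $\sum_i\xi_i>2N/b+8H$, let $\mathcal T$ be empty. Otherwise, let
$$\mathcal T=\{z:\ \theta q(y)-H\ge\log U\}.$$
This is a $(k,\,2N/b+8H,\,1)$-test. Given a mask $\xi$ within the size limit, it contains $z$ with probability $\min\{1,e^{\theta q(y)-H}\}$.

*Typical inputs.* Call $u_j$ *good* if $\big||u_j|^2-b^{j-1}|A|^2\big|\le\gamma$ and $|u_j|_\infty\le\gamma$. Let $\mathcal G$ be the event that all $u_j$ are good and that $\xi$ is within the size limit.

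Take $p=8H$ and $\eta^{1/2}=\gamma/(e(pb)^{Ck})$ in Lemma EC.2. By Markov's inequality, each $u_j$ fails to be good with probability at most $2e^{-8H}$. Since $\mathbb Ee^{\sum\xi_i}\le e^{2N/b}$, the size limit fails with probability at most $e^{-8H}$. Markov's and Chebyshev's inequalities now show that, for all $z$ outside a set of measure $2/b^2$,
$$|q(z)|\le b\qquad\text{and}\qquad\Pr(\mathcal G^c\mid z)\le e^{-4H}.$$
Fix such a $z$. From here on, expectations are over $\xi$.

*Exponential moments.* Let $\psi(s)=\log\mathbb Ee^{s(b\xi_1-1)}\ge0$. Its third derivative is a third central moment of a variable with range $b$. Hence
$$|\psi(s)-(b-1)s^2/2|\le b^3|s|^3/6.$$
Put $\tilde u_j=u_j\mathbf 1\{u_j\text{ is good}\}$, and define
$$Y=\sum_j\langle\tilde u_j,y^j-z^j\rangle,\qquad\Lambda(s)=\sum_j\sum_{i\in I_j}\psi(s\,\tilde u_{j,i}z_i).$$
The vector $\tilde u_j$ depends only on the masks of earlier blocks. Conditioning block by block gives $\mathbb Ee^{sY-\Lambda(s)}=1$.

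If $u_j$ is good and $0\le s\le2\theta$, the $j$th inner sum differs from $s^2(b-1)b^{j-1}|A|^2/2$ by at most
$$2b^5\gamma+\tfrac43b^9\gamma(b^{k-1}+1)\le5/b\le1/k.$$
If $u_j$ is not good, that sum is zero. Thus $\Lambda(2\theta)\le4\Lambda_0+1$ always, and $|\Lambda(\theta)-\Lambda_0|\le1$ on $\mathcal G$. In particular,
$$\mathbb Ee^{2\theta Y}\le e^{4\Lambda_0+1}.\tag{5}$$

By (5) and Cauchy–Schwarz,
$$\mathbb E[e^{\theta Y-\Lambda(\theta)}\mathbf 1_{\mathcal G^c}]\le e^{2\Lambda_0+1/2-2H}\le\tfrac12.$$
Consequently,
$$\frac{e^{\Lambda_0}}{2e}\le\mathbb E[e^{\theta Y}\mathbf 1_{\mathcal G}]\le e^{\Lambda_0+1}.\tag{6}$$

*Acceptance probability.* Let $f(v)=e^{\theta v+\Lambda_0-H}$. It lies in $[e^{-2H},1]$ for $|v|\le b+1$. On $\mathcal G$, (3) gives $q(y)=q(z)+Y$. Using $a-a^2\le\min\{1,a\}\le a$ together with (5) and (6), we obtain
$$f(q(z))\Big(\frac1{2e}-e^{\theta q(z)+3\Lambda_0+1-H}\Big)\le\Pr(z\in\mathcal T)\le e\,f(q(z))+e^{-4H}.$$
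So $\Pr(z\in\mathcal T)$ lies between $f(q(z))/6$ and $3f(q(z))$.

Since $f(v+1/b)=e^bf(v)$ and $e^b\ge6b^5$, the test is $(b,2H)$-steep. The same argument applies to $-A$. Lemma EC.1 gives a $(k,\,4N/b+16H,\,4H+2b)$-scheme of accuracy $5/b$. To obtain the statement for every $b\ge2$, apply this result with $b$ multiplied by a large integer depending on $k$. ∎

### EC.1.3. Proof of Theorem 2

*Forms.* We first prove the theorem for forms with $|A|\le1$, by induction on the order $d$. Given $b$, take $\eta$ from Lemma EC.3 with parameter $2b$.

If $d=1$, removing at most $\eta^{-2}$ entries makes $A$ flat. The removed part has an exact scheme, with one test for each assignment of the corresponding bits. Combine it with the scheme for the flat part.

Let $d\ge2$. While some flattening has a singular value $\sigma>\eta$, subtract the corresponding rank-one term. Each step lowers the squared norm by $\sigma^2$. We arrive at
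$$q_A=q_0+\sum_{i=1}^r\sigma_i\,q_i'\,q_i'',\qquad r\le\eta^{-2},\quad 0<\sigma_i\le1,$$
where $q_0$ is $\eta$-flat and the $q_i',q_i''$ are forms of norm one and order less than $d$.

Put $\lambda=8b\lceil\eta^{-2}\rceil$. Combine a scheme of accuracy $1/(2b)$ for $q_0$ with the inductive schemes of accuracy $\lambda^{-3}$ for the $2r$ factors. Compute the labels by the displayed formula.

Outside a set of measure $2r/\lambda^2$, all factors are at most $\lambda$ in absolute value. The error in the label and the failure probability are therefore at most
$$\frac1{2b}+\frac{r(2\lambda+1)}{\lambda^3}\le\frac1b\qquad\text{and}\qquad\frac1{2b}+\frac{2r}{\lambda^3}+\frac{2r}{\lambda^2}\le\frac1b,$$
respectively. The width is at most $N/(2b)+2rN/\lambda^3+\mathrm{poly}(b)\le N/b+\mathrm{poly}(b)$. The third parameter is $\mathrm{poly}(b)$ as well. The induction has at most $k$ levels, so all exponents depend only on $k$.

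*General polynomials.* Write $q$ in multilinear form. A random coloring $[N]\to[k]$ gives distinct colors to the variables of a monomial with probability at least $k!/k^k\ge e^{-k}$. In that case we say that it *separates* the monomial.

Hence there are $r=\lceil e^k\log(8b^3)\rceil$ colorings such that the monomials separated by none of them have total squared coefficient at most $1/(8b^3)$. Their sum exceeds $1/(2b)$ in absolute value with probability at most $1/(2b)$.

Group the other nonconstant monomials by the first coloring that separates them and by their set of colors. This gives at most $2^kr$ forms, each of norm at most one. Combine their schemes of accuracy $1/(2^{k+1}rb)$, sum the labels, and add the constant term of $q$. ∎

### EC.1.4. Proof of Corollary 1

Let $c_k=1/(a_k+1)$ and $b=\lfloor N^{c_k}\rfloor$. By enlarging $C_k$, we may assume $b\ge6$. Apply Theorem 2 to $q=f^{\le k}-\frac12$, where $f^{\le k}$ is the Fourier truncation of $f$.

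The union of the tests with positive labels is a DNF of width at most $2N/b$ and size at most $e^{N/b}2^{2N/b}$. It agrees with $f$ unless the scheme fails or $|f-f^{\le k}|\ge1/3$. These events have probabilities at most $1/b$ and $9\delta$. ∎

## EC.2. Proofs and lemmas for Section 3.3

Let $M\ge2$ and $T\ge4M^2$. Put $t_0=1$ and $t_j=\lceil jT/M\rceil$ for $j\in[M]$. Consecutive grid dates are between $T/(2M)$ and $2T/M$ apart. Define
$$\Gamma=\max_{s,t\in[T]}|R_t-R_s|,\qquad\omega=\max_{j\in[M]}\ \max_{t_{j-1}\le s,t\le t_j}|R_t-R_s|.$$
For the problem restricted to $t_1,\dots,t_M$, set $V_M=R_T$ and, for $1\le j<M$,
$$\bar V_j=\mathbb E[V_{j+1}\mid\mathbf x(t_j)],\qquad V_j=\max\{R_{t_j},\bar V_j\},\qquad D_j=R_{t_j}-\bar V_j.$$

The vector $G(t)=\mathbf x(t)/\sqrt{t/T}$ is standard Gaussian. Let $D_j^{\le K}$ be the Hermite truncation of $D_j$ to degree $K$, as a function of $G(t_j)$.

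Given events $E_j$ determined by $\mathbf x(t_j)$, for $1\le j<M$, let $\sigma$ be the first $t_j$ at which $E_j$ occurs, and let $\sigma=T$ if there is none. Put
$$\mathrm{err}_j=\mathbb E\big[|D_j|\,\mathbf 1_{E_j\triangle\{D_j>0\}}\big].$$

**Lemma EC.4.** *There is an absolute $C_0\ge1$ such that:*

*(a) $\|\Gamma\|_2\le C_0$ and $\mathbb E\omega\le C_0M^{-1/4}$;*

*(b) $J^*-\mathbb ER_\sigma\le C_0M^{-1/4}+\sum_j\mathrm{err}_j$;*

*(c) $\|D_j\|_2\le C_0$, and $\|D_j-D_j^{\le K}\|_2\le C_0(K^{-1/2}+e^{-K/(4M)})$ for $1\le K\le T/M$.*

*Proof.* (a) Consider an interval of dates of length $m$. Every increment from its left endpoint is a sum of dyadic increments, at most one of each length $2^i\le m$. There are at most $m/2^i$ dyadic increments of length $2^i$, so the largest has $L^4$ norm at most $(m/2^i)^{1/4}(2^i/T)^{1/2}$.

Summing over $i$, the oscillation on the interval has $L^4$ norm $O(\sqrt{m/T})$. This bounds $\Gamma$. It also gives $\|\omega\|_4=O(M^{1/4}M^{-1/2})$.

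(b) Rounding a stopping time up to $\{t_1,\dots,t_M\}$ shows that $J^*\le\mathbb EV_1+\mathbb E\omega$. Write $\sigma=t_\iota$ and $D_M=0$. Telescoping gives
$$\mathbb E[V_1-R_\sigma]=\mathbb E\Big[\sum_{j<\iota}D_j^++D_\iota^-\Big]\le\sum_j\mathrm{err}_j.$$

(c) Both $|D_j|$ and $|V_j-R_{t_j}|$ are bounded by a conditional expectation of $\Gamma$. Their $L^2$ norms are therefore bounded.

If $F(G(t))$ has Hermite components $F_m$ and $s<t$, then
$$\mathbb E[F(G(t))\mid\mathbf x(s)]=\sum_m(s/t)^{m/2}F_m(G(s)).\tag{7}$$
Apply this to $R_t=F(G(t))$, with $t=t_j$ and $s=t-1$. Since the conditional expectation is the best predictor,
$$\sum_m\big(1-(1-1/t)^m\big)\|F_m\|_2^2\le\|R_t-R_{t-1}\|_2^2\le1/T.$$
The coefficient on the left is at least $\min\{m,t\}/(2t)$. Hence $\operatorname{Var}R_{t_j}\le2$, and $R_{t_j}$ has Hermite weight at most $2/K$ above degree $K$.

It follows that every $V_j$ has variance $O(1)$. Since $t_j/t_{j+1}\le1-1/(2M)$, equation (7) shows that $\bar V_j$ has weight $O(e^{-K/(2M)})$ above degree $K$. ∎

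Divide $\mathbb R$ into $2^\ell$ intervals, or *cells*, of equal Gaussian measure, and encode them by $\{\pm1\}^\ell$. Encoding each coordinate of $G(t)$ gives a uniform point $z(t)\in\{\pm1\}^{\ell n}$.

**Lemma EC.5.** *Fix $M,k,\ell$, and let $c_1=1/(64k+96)$. For $1\le j<M$, let $U_j\subseteq\{\pm1\}^{\ell n}$ be a union of at most $e^B$ $(k,w,B)$-tests, where $B\le c_1\log T$. Let $E_j=\{z(t_j)\in U_j\}$. Then there is a tree policy of depth at most $\ell w+2B+C$ with*
$$J^\pi\ge\mathbb ER_\sigma-C_0M^{-1/4}-CT^{-c_1},$$
*where $C$ depends only on $M,k,\ell$.*

*Proof.* Number the tests of $U_j$ from zero. At date $t_j+i$, stop if $z(t_j+i)$ lies in test $i$. At all other dates before $T$, continue. Since $e^B\le\sqrt T\le T/(2M)$, each scan ends before the next grid date.

This divides time into at most $3Me^B$ intervals. A balanced tree of depth $2B+C$ identifies the interval. A test depends on the cells of at most $w$ coordinates, and each cell is found with $\ell$ splits. This proves the depth bound.

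Next, compare the dates $s=t_j$ and $t=t_j+i$, for which $1-s/t\le M/\sqrt T$. In each coordinate, the average of $G(s)$ and $G(t)$ has bounded density and is independent of their difference. A given threshold therefore separates them with probability $O(\sqrt{1-s/t})$.

Thus the transition matrix $P$ between the cells of one coordinate is symmetric and stochastic, with $\|I-P\|\le\delta:=CT^{-1/4}$. By enlarging the constant in the statement, we may assume $\delta\le1/2$.

Consider the Fourier characters that meet exactly a given set of $m$ of the $n$ blocks of bits. Their span is invariant under $P^{\otimes n}$, and its eigenvalues there are at least $(1-\delta)^m$. So, for the sign $f$ of a polynomial of degree at most $k$,
$$\Pr\big(f(z(s))\ne f(z(t))\big)\le\tfrac12\sum_S\min\{1,\delta|S|\}\hat f(S)^2\le2\,\mathrm{NS}_\delta(f)\le CT^{-4c_1}.$$
Here we used $\mathrm{NS}_\delta(f)=\frac12\sum_S(1-(1-2\delta)^{|S|})\hat f(S)^2$ and (N).

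The tests involve at most $MBe^B\le MT^{2c_1}$ polynomial inequalities. So, except with probability $CT^{-2c_1}$, every test gives the same answer at its scheduled date as at its grid date. In that case, the policy's reward is within $\omega$ of $R_\sigma$. Otherwise it is within $\Gamma$. Lemma EC.4(a) and Cauchy–Schwarz complete the proof. ∎

**Proof of Theorem 1.** Choose $M\ge2$ with $2C_0M^{-1/4}\le\epsilon/4$, and put $\delta=\epsilon/(4M)$. By Lemma EC.4(c), there is a $K=K(\epsilon)$ such that $\|D_j-D_j^{\le K}\|_2\le\delta/2$ whenever $T\ge\max\{4M^2,MK\}$.

*Rounding.* Let $\Pi_i$ be the projection that averages coordinate $i$ over its cell. Let $\alpha_\ell$ be the norm of $I-\Pi_i$ on univariate polynomials of degree at most $K$. This space is finite-dimensional, so $\alpha_\ell\to0$ by martingale convergence.

The projections commute, so $I-\prod_i\Pi_i\preceq\sum_i(I-\Pi_i)$. Each Hermite term of degree at most $K$ involves at most $K$ coordinates, and $I-\Pi_i$ annihilates the terms that do not involve coordinate $i$. Therefore $p_j=\mathbb E[D_j^{\le K}\mid z(t_j)]$ satisfies
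$$\|D_j^{\le K}-p_j\|_2^2\le K\alpha_\ell^2C_0^2.$$
Choose $\ell=\ell(\epsilon)$ so that $\|D_j-p_j\|_2\le\delta$. The function $p_j$ is a polynomial of degree at most $k=K\ell$ in the bits, and $\|p_j\|_2\le C_0$.

*Certificates.* Let $b\ge b_0:=\lceil(8C_0M/\epsilon)^2\rceil$. Apply Theorem 2 to $p_j/C_0$, and let $U_j$ be the union of the tests with positive labels.

Where the scheme succeeds, $p_j>-C_0/b$ on $U_j$ and $p_j\le C_0/b$ off $U_j$. A wrong decision there implies $|D_j|\le|D_j-p_j|+C_0/b$. The failure set contributes at most $C_0/\sqrt b$ to $\mathrm{err}_j$. Hence
$$\sum_j\mathrm{err}_j\le M(\delta+2C_0/\sqrt b)\le\epsilon/2.$$

*Part (a).* Put $c=1/(a_k+1)$ and
$$b=\max\big\{b_0,\ \lfloor\min\{n,c_1\log T\}^c\rfloor\big\}.$$
For $T\ge T_0(\epsilon)$, we have $B=b^{a_k}\le c_1\log T$, and the last error term in Lemma EC.5 is at most $\epsilon/4$. Lemmas EC.4(b) and EC.5 then give an $\epsilon$-optimal tree.

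We have $w=\ell n/b+B$ and $B\le b_0^{a_k}+n/b$. The depth is therefore $O_\epsilon(1+n/b)$, which is the stated bound.

*Part (b).* Take $b=\max\{b_0,\lfloor n^c\rfloor\}$ and use the stopping time $\sigma$ itself. It is $\epsilon$-optimal by Lemma EC.4(b). Each $E_j$ is a union of at most $e^B2^{\ell w}$ boxes on at most $w$ coordinates, and $w,B=O_\epsilon(n^{1-c})$. ∎

## EC.3. Proofs for Section 5

### EC.3.1. Proof of Theorem 3

Constants in this proof depend only on $\epsilon$ and $r$. By Theorem 1, we may assume that $n$ is large. Take the linear forms to be $\langle a^s,\cdot\rangle$, with $a^1,\dots,a^r$ orthonormal. Choose $M$ and $K$ as in the proof of Theorem 1.

*Reduction to linear forms.* The projected process is Markov, so $D_j$ is a function of $\zeta=(\langle a^s,G(t_j)\rangle)_{s\le r}$. Thus $D_j^{\le K}=P_j(\zeta)$, where $P_j$ is a polynomial in $r$ variables with bounded degree and bounded coefficients.

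Let $\bar G_i$ be the mean of $G_i(t_j)$ over its cell, and let $\bar\zeta_s=\langle a^s,\bar G\rangle$. Then $\mathbb E|\zeta-\bar\zeta|^2\le r\alpha_\ell^2$.

Combine schemes of accuracy $5/b$ for the $\bar\zeta_s$, with labels computed by $P_j$. Let $U_j$ be the union of the tests with positive labels. The polynomials $P_j$ are uniformly Lipschitz on bounded sets. So, for any $\delta'>0$ and sufficiently large constants $b$ and $\ell$, the labels approximate $P_j(\zeta)$ within $\delta'$ except with probability $\delta'^2$. Then
$$\mathrm{err}_j\le\|D_j-D_j^{\le K}\|_2+(1+C_0)\delta',$$
and $\sum_j\mathrm{err}_j\le\epsilon/2$ for small $\delta'$.

*A steep test.* Let $q=\langle a,\bar G\rangle$ with $|a|=1$, so that $\|q\|_2\le1$. Let $\rho\ge1$ be a constant that bounds $|\bar G_i|$.

Generate a random sign as follows. With probability $|a_i|/\sqrt n$, choose coordinate $i$ and return $\operatorname{sgn}(a_i)\operatorname{sgn}(\bar G_i-U)$, where $U$ is uniform on $[-\rho,\rho]$. With the remaining probability, return a fair sign. The mean of this sign is $\mu(q)=q/(\rho\sqrt n)$.

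Let $S$ be a sum of $m\le n$ independent such signs, and let the test be $\{S\ge\theta\rho\sqrt n\}$. This is an $(\ell,\ell m,1)$-test. Its acceptance probability is a binomial tail $f(q)$.

Let $v<v'$ lie in $[-b-1,b+1]$, with corresponding means $\mu,\mu'\in[-\frac12,\frac12]$. On the acceptance event, the likelihood ratio of $S$ is
$$e^{S(\operatorname{artanh}\mu'-\operatorname{artanh}\mu)}\Big(\frac{1-\mu'^2}{1-\mu^2}\Big)^{m/2}\ge e^{\theta(v'-v)-(b+1)^2}.$$
With $\theta=b((b+1)^2+5\log b)$, we get $f(v')\ge b^5f(v)$ whenever $v'-v\ge1/b$.

The standard binomial lower bound states that $\Pr(S\ge m\mu+\lambda)\ge c\,e^{-C\lambda^2/m}$ for $|\mu|\le\frac12$ and $0\le\lambda\le m/4$. It gives $f(v)\ge e^{-Cn/m}$ once $m\ge C\sqrt n$. The test is therefore $(b,Cn/m)$-steep. The same holds for $-a$.

By Lemma EC.1, the combined schemes have $w=O(m)$ and $B=O(n/m)$. Take $m=\lceil C'n/\min\{\sqrt n,\log T\}\rceil$ with $C'$ large. Then $m\le n$ for large $n$ and $T$, and $B\le c_1\log T$. Lemmas EC.4(b) and EC.5 give an $\epsilon$-optimal tree of depth $O(m+n/m)=O(m)$. ∎

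### EC.3.2. Proof of Theorem 4

Stopping at date $\lfloor T/2\rfloor$ if $\beta$ is positive, and at date $T$ otherwise, earns at least $0.03$. Let $\tau$ be the stopping time of a $0.01$-optimal tree of depth $h$ with $s$ leaves, and put $F=1-\tau/T$. Since $\beta$ is a martingale,
$$\mathbb E[F\beta_T]=3\,\mathbb ER_\tau\ge0.06.\tag{8}$$

*(a)* Run the tree at every date and record the outcomes of all splits. This transcript has at most $s^T$ values, and it determines $F$.

Given any initial part of the transcript, the coordinate paths are independent, and each is Gaussian conditioned on a convex set. By the Brascamp–Lieb inequality, $x_i(T)$ then has variance at most one under every exponential tilt. Its centered moment generating function is therefore at most $e^{\lambda^2/2}$.

Suppose that the next split is on coordinate $i$, and that an outcome of conditional probability $p$ shifts the mean of $x_i(T)$ by $\Delta$. Jensen's inequality gives $pe^{\lambda\Delta}\le e^{\lambda^2/2}$ for all $\lambda$, so $\Delta^2\le2\log(1/p)$. By orthogonality of martingale increments and the chain rule for entropy,
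$$\mathbb E\big[\mathbb E[\beta_T\mid\text{transcript}]^2\big]\le\frac{2T\log s}{n}.$$
Together with (8) and $0\le F\le1$, this proves (a).

*(b)* Write $x_i(\cdot)=\varsigma_i\tilde x_i(\cdot)$, where $\tilde{\mathbf x}$ has the law of $\mathbf x$ and the $\varsigma_i$ are independent fair signs. Given $\tilde{\mathbf x}$, each indicator $\mathbf 1\{\tau\le t\}$ with $t<T$ is a DNF $\phi$ of width at most $h$ in the signs. At most $h$ single flips can falsify a satisfied DNF of this width, so $\sum_i|\mathbb E[\phi\,\varsigma_i]|\le h$.

Now $F=T^{-1}\sum_{t<T}\mathbf 1\{\tau\le t\}$. Hence the numbers $f_i=\mathbb E[F\varsigma_i\mid\tilde{\mathbf x}]$ satisfy $\sum_i|f_i|\le h$ and $\sum_if_i^2\le1$. Separating the coordinates with $|\tilde x_i(T)|>5$ gives
$$\mathbb E[F\beta_T]=\frac1{\sqrt n}\,\mathbb E\sum_if_i\tilde x_i(T)\le\frac{5h}{\sqrt n}+\big(\mathbb E[Z^2\mathbf 1_{|Z|>5}]\big)^{1/2},$$
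where $Z$ is standard normal. The last term is below $0.01$, so (8) gives $h\ge0.01\sqrt n$.

*(c)* Fix $t<T$. Run the tree on $(t,\mathbf x(t))$, revealing the whole path of each coordinate that it inspects. Let $I_t$ be the set of these coordinates, and put $L_t=\sum_{i\in I_t}x_i(T)$. This is a sum of at most $h$ adaptively chosen independent standard normals. Hence $\mathbb Ee^{\lambda L_t}\le e^{\lambda^2h/2}$.

Given the revealed paths, the action at date $t$ is known, and the other paths are independent Brownian paths. For a monotone policy, the event of not stopping before $t$ is decreasing in their increments. Harris's inequality gives
$$\mathbb E\Big[\mathbf 1\{\tau=t\}\sum_{i\notin I_t}x_i(T)\Big]\le0.$$
Multiply by $1-t/T$ and sum over $t<T$. This yields
$$\sqrt n\,\mathbb E[F\beta_T]\le\mathbb E\max\{0,L_1,\dots,L_{T-1}\}\le\sqrt{2h\log T}.$$
Together with (8), this proves (c).

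*The converse.* For the reward (1), $D_j$ is an infimum of increasing affine functions of $\beta_{t_j}$, one for each continuation rule based on future increments. So, up to a null set, $\{D_j>0\}=\{\zeta>\zeta_j^*\}$ for some threshold $\zeta_j^*$, where $\zeta=n^{-1/2}\sum_iG_i(t_j)$.

In the proof of Theorem 3, use only the one-sided family (2) for $\bar\zeta$. Let $U_j$ be the union of its tests with labels at least $\zeta_j^*$. These tests are increasing in $\mathbf x$ because all $a_i$ are positive. The probability of a wrong decision is at most
$$3/b^2+\Pr(|\zeta-\zeta_j^*|\le3/b)+\Pr(|\zeta-\bar\zeta|>1/b).$$
Choosing $b$ and then $\ell$ large makes this probability as small as required, and Cauchy–Schwarz then bounds $\mathrm{err}_j$.

The policy of Lemma EC.5 is monotone and has the stated depth. For bounded $n$, use the single test $\{\bar\zeta\ge\zeta_j^*\}$ instead. ∎
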